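# Naive simultaneous confidence intervals after a preliminary test for parallelism: a sharp threshold for many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a one-way analysis of covariance with $k$ equally replicated treatments, one covariate and independent normal errors. The treatments are compared at a specified value of the covariate. The model is chosen by a preliminary test for parallelism, and Tukey-type simultaneous intervals are then computed as though no test had been done. We ask how large the minimum coverage probability of these naive intervals can be made by the choice of test, as $k\to\infty$.

When all treatments have the same covariate values, the answer depends on the multiple correlation $\|b\|$ used by Kabaila and Farchione. For fixed $\|b\|$, nominal coverage 0.95 and tests of level 0.05, the best possible limit is 0.95 if $\|b\|<1/\sqrt2$, 0.724375 if $\|b\|=1/\sqrt2$, and 0.0475 if $\|b\|>1/\sqrt2$. An explicit test attains 0.95 with no widening of the intervals. The F test gives 0.0475 for every fixed $\|b\|>0$.

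Under two regularity conditions, we also find the threshold when the covariate values differ between treatments. We apply it to independent normal covariates, with the comparisons made at their mean and replication at least of order $\log k$. For nominal limiting coverage, the best test needs about $0.963\log k$ replicates per treatment, whereas the F test needs a number of larger order than $\sqrt k$.

*Keywords:* analysis of covariance, minimum coverage probability, multiple comparisons, preliminary test, test for parallelism.

## 1. Introduction

Consider the analysis of covariance model
$$Y_{ir}=\mu_i+\beta_i(x_{ir}-x^*)+\varepsilon_{ir},\qquad i=1,\dots,k,\quad r=1,\dots,n,$$
where $n\ge3$ and the $\varepsilon_{ir}$ are independent $N(0,\sigma^2)$. The $x_{ir}$ and $x^*$ are known, and the $\mu_i$, the $\beta_i$ and $\sigma>0$ are unknown. The parameters of interest are the differences $\theta_{ij}=\mu_i-\mu_j$ between expected responses at the covariate value $x^*$.

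A common analysis begins with a test of the parallelism hypothesis $H_0:\beta_1=\dots=\beta_k$. It then reports the usual confidence intervals for the model that the test selects. Intervals that ignore the selection in this way are called naive.

Kabaila and Farchione (2010) showed how to compute the minimum coverage probability of a single naive interval after an F test of any number of linear restrictions. For given degrees of freedom and levels, it depends on the design only through a multiple correlation $\|b\|$. In their analysis of covariance example it is 0.0846, for nominal coverage 0.95. Abeysekera, Kabaila and Yilmaz (2012) examined two successive F tests, and Kabaila and Kuveke (2017) gave a large sample formula for general regression models.

These papers take the preliminary test as given. Our aim is to find how much of the lost coverage a different test could recover. We optimize over all tests of level $\tilde\alpha$ and let $k\to\infty$. A benchmark is the test that ignores the data and rejects with probability $\tilde\alpha$. After this coin toss, naive $1-\alpha$ intervals have coverage at least $(1-\alpha)\tilde\alpha$.

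Section 2 describes the intervals and Section 3 states the results. These are simplest when all treatments have the same covariate values and $\|b\|>0$ is fixed. For the individual intervals studied by Kabaila and Farchione, no test is better in the limit than the coin toss, for the worst pair of treatments. For simultaneous intervals, the F test is again no better than the coin toss.

Yet if $\|b\|<1/\sqrt2$, a simple modification of the F test makes the simultaneous coverage converge to $1-\alpha$ *uniformly over the whole parameter space*. The modified test may even have level tending to zero. We prove that the constant $1/\sqrt2$ cannot be improved by any test. Above it, the best limit falls back to that of the coin toss.

Our main theorem gives the corresponding threshold for all designs that satisfy the regularity conditions (1) below. In Section 4 we use it to find how many replicates are needed in a randomized experiment with a normally distributed covariate.

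## 2. Description of the naive simultaneous confidence intervals

Let $\bar x_i$ and $\bar Y_i$ denote the means for treatment $i$, and suppose that $S_i=\sum_r(x_{ir}-\bar x_i)^2>0$. Define $s=k-1$, $m=k(n-2)$,
$$\lambda_i=\frac{x^*-\bar x_i}{\sqrt{S_i/n}}\qquad\text{and}\qquad w_i=\sqrt{\frac{S_i}{S_1+\dots+S_k}}.$$
Thus $|\lambda_i|$ is the distance from $x^*$ to the covariate mean for treatment $i$, in standard deviations.

Let $\hat\beta_i$ be the least squares slopes and $\hat\Sigma^2$ the residual mean square in the full model. The pooled slope is $\beta^*=\sum_i w_i^2\hat\beta_i$. The estimators of $\mu_i$ in the full model and in the parallel lines model are
$$\hat\mu_i=\bar Y_i+\hat\beta_i(x^*-\bar x_i),\qquad \mu_i^*=\bar Y_i+\beta^*(x^*-\bar x_i).$$
Define $T_i=\sqrt{S_i}\,(\hat\beta_i-\beta^*)/\hat\Sigma$. The usual statistic for testing $H_0$ is $F=\sum_iT_i^2/s$, which has the $F_{s,m}$ distribution under $H_0$. The residual mean square in the parallel lines model is $\Sigma^{*2}=\hat\Sigma^2(m+sF)/(m+s)$.

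The variances of $\hat\mu_i-\hat\mu_j$ and $\mu_i^*-\mu_j^*$ are $\sigma^2v_{ij}/n$ and $\sigma^2v^*_{ij}/n$, where
$$v_{ij}=2+\lambda_i^2+\lambda_j^2,\qquad v^*_{ij}=2+(\lambda_iw_i-\lambda_jw_j)^2 .$$
The intervals for the two models are
$$I_{ij}=\Big[\hat\mu_i-\hat\mu_j\pm c_I\hat\Sigma\sqrt{v_{ij}/n}\Big],\qquad J_{ij}=\Big[\mu^*_i-\mu^*_j\pm c_J\Sigma^*\sqrt{v^*_{ij}/n}\Big].$$
Write $\theta\in I$ when $\theta_{ij}\in I_{ij}$ for all $i\ne j$, and similarly for $J$. The constants are determined by $P(\theta\in I)=1-\alpha$ and, under $H_0$, $P(\theta\in J)=1-\alpha$. These are the standard exact simultaneous intervals (see e.g. Hothorn, Bretz and Westfall, 2008). The naive procedure reports the $J_{ij}$ if the preliminary test accepts $H_0$, and the $I_{ij}$ otherwise.

For the parameter $\theta_{ij}$, the quantity used by Kabaila and Farchione is given by $\|b\|^2=1-v^*_{ij}/v_{ij}$. We call the design *matched* if every treatment has the same covariate values. In this case the $\lambda_i$ have a common value $\lambda$, both families are Tukey intervals, and
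$$\|b\|^2=\frac{\lambda^2}{1+\lambda^2}\quad\text{for every pair.}$$
Under $H_0$, the ratio of the length of $J_{ij}$ to that of $I_{ij}$ is then asymptotic to $\sqrt{1-\|b\|^2}$.

## 3. The best attainable minimum coverage probability

Fix $\alpha,\tilde\alpha\in(0,1)$. The minimum coverage probability after a given test is the infimum, over all $(\mu,\beta,\sigma)$, of the probability that all the naive intervals cover. Let $M_F$ denote its value for the F test of size $\tilde\alpha$. Let $M^*$ denote its supremum over all tests of $H_0$ of level at most $\tilde\alpha$. These tests may be randomized, may use all the data and may be tailored to $x^*$.

Limits are taken as $k\to\infty$, and $n$, $x^*$ and the $x_{ir}$ may vary with $k$. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(k)}$ be the ordered values of the $|\lambda_i|$. We assume that
$$\lambda_{(1)}^2=o(\log k)\qquad\text{and}\qquad \max_iw_i=o(1/\log k).\tag{1}$$
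The first condition excludes extreme extrapolation. The second prevents a few treatments from dominating the pooled slope. Both hold for matched designs with fixed $\lambda$.

Define $L=\sqrt{2\log k}$ and
$$\Lambda=\max_{1\le j\le k}\ \lambda_{(j)}\sqrt{\frac{\log j}{\log k}}.$$
For $c\in(0,1)$ and $\ell>0$, let $h_i=L\min(1,c/|\lambda_i|)$, with $c/0=\infty$. Consider the test that accepts $H_0$ if and only if
$$F\le\ell\qquad\text{and}\qquad |T_i|\le h_i\ \text{ for every } i.\tag{2}$$
Our main result shows that the threshold is $\Lambda=1$.

**Theorem 1.** *Suppose that (1) holds.*

*(a) Suppose that $\limsup\Lambda<c<1$ and $\ell\le1+k^{-1/3}$. After the test (2), the simultaneous coverage probability of the naive intervals converges to $1-\alpha$, uniformly in $(\mu,\beta,\sigma)$. This test has level $P(F_{s,m}>\ell)+o(1)$. Moreover, $M^*\to1-\alpha$.*

*(b) If $\Lambda\ge1$ for all large $k$, then $\limsup M^*\le(1-\alpha)(3+\tilde\alpha)/4$.*

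*(c) If $\liminf\Lambda>1$, then $M^*\to(1-\alpha)\tilde\alpha$.*

Appendix A contains the proof. In part (a), the usual critical value of the F test gives limiting level $\tilde\alpha$. The choice $\ell=1+k^{-1/3}$ gives limiting level zero, so that the $J_{ij}$ are reported with probability tending to one when the lines are parallel.

For a matched design $\Lambda=|\lambda|$, and the bound in (b) is attained when $\tilde\alpha\ge\alpha$.

**Corollary 1.** *For matched designs with fixed $\|b\|$,*
$$M^*\to\begin{cases}1-\alpha&\text{if }\|b\|<1/\sqrt2,\\[2pt] (1-\alpha)(3+\tilde\alpha)/4&\text{if }\|b\|=1/\sqrt2\text{ and }\tilde\alpha\ge\alpha,\\[2pt] (1-\alpha)\tilde\alpha&\text{if }\|b\|>1/\sqrt2.\end{cases}$$

The first case is that in which $x^*$ lies less than one standard deviation from the covariate mean. Every $h_i$ then equals $L$. So one test, depending on neither $x^*$ nor $\alpha$, succeeds at each fixed $\lambda$ at which any test can succeed.

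Informally, the threshold arises as follows. A departure of a single, unknown slope can be detected once it exceeds about $L$ standard errors. A departure of this size biases the corresponding $\mu_i^*$ by $|\lambda|L$ standard errors. Simultaneous intervals already allow for the largest of $k$ errors, which is about $L$ standard errors. If $|\lambda|<1$, the departure is therefore detected before it does harm. The proof must also deal with every pattern of departures in many slopes, and with the dependence between the test and the $I_{ij}$.

The F test alone behaves quite differently. Let $\Phi$ be the $N(0,1)$ distribution function, $z=\Phi^{-1}(1-\tilde\alpha)$ and $\Delta=\sqrt{2k(n-1)/(n-2)}$.

**Theorem 2.** *Suppose that (1) holds, and let $\kappa=L^2/(\lambda_{(1)}^2\Delta)\in(0,\infty]$. Then*
$$M_F=(1-\alpha)\,\Phi(\kappa-z)+o(1).$$
*In particular, $M_F\to(1-\alpha)\tilde\alpha$ for matched designs with fixed $\|b\|>0$.*

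Theorem 1(a) also depends on the intervals being simultaneous. The individual naive intervals of Kabaila and Farchione are obtained by replacing $c_I$ and $c_J$ by the $1-\alpha/2$ quantiles of $t_m$ and $t_{m+s}$.

**Theorem 3.** *Consider matched designs with fixed $\|b\|>0$. For a given test, take the smallest of the minimum coverage probabilities of the individual naive intervals for the $\theta_{ij}$. The supremum of this quantity over tests of level at most $\tilde\alpha$ converges to $(1-\alpha)\tilde\alpha$.*

Corollary 1 and Theorems 2 and 3 are proved in Appendix B.

## 4. Application to a completely randomized experiment

Suppose that the units are sampled from a population and assigned to treatments at random. Let the $x_{ir}$ be independent $N(x^*,\sigma_x^2)$, independent of the errors. The treatments are thus compared at the population mean of the covariate, and the $\lambda_i$ differ from zero only through chance imbalance. Coverage is evaluated conditionally on the covariates, so $M^*$ and $M_F$ are random. Define
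$$\omega_0=\max_{y>1}\frac{2(1-1/y)}{\log(1+y)}\approx0.963 .$$

**Corollary 2.** *For this experiment, the following hold.*

*(a) Suppose that $n/\log k\to\omega\in(0,\infty)$. Then $M^*$ converges in probability to $1-\alpha$ if $\omega>\omega_0$, and to $(1-\alpha)\tilde\alpha$ if $\omega<\omega_0$.*

*(b) If $\liminf n/\log k>0$, then $M_F=(1-\alpha)\,\Phi\big(n/\sqrt{2k}-z\big)+o_P(1)$.*

The proof is in Appendix B. As an example, take $n\sim\log k$ and $\alpha=\tilde\alpha=0.05$. The minimum coverage probability tends to 0.0475 after the F test. It tends to 0.95 after the test (2), for $c$ sufficiently close to 1. The F test achieves this only when $n/\sqrt k\to\infty$.

## 5. Discussion

The failure of naive intervals to have nominal coverage uniformly in the parameters is well documented; see Kabaila (1995), Leeb and Pötscher (2005) and Kabaila and Leeb (2006). Theorem 1(a) does not conflict with that work, because the number of parameters covered simultaneously tends to infinity.

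The closest work on simultaneous intervals that we know is that of Genovese and Wasserman (2008). For unrestricted normal means, they use single-coordinate alternatives to show that a valid band can improve on the Bonferroni band by at most a constant factor. They then justify a band computed after a goodness-of-fit test by allowing it to cover a surrogate for the true mean. Baraud (2004) builds confidence balls after preliminary tests, with radii enlarged to allow for undetected departures. In the present paper neither the target nor the intervals are changed, and the outcome turns on an exact constant.

Three of our techniques are borrowed. Adding a screen for large coordinates to a quadratic test is the power enhancement idea of Fan, Liao and Yao (2015). The truncated likelihood ratio in the lower bound is standard in sparse detection (Ingster and Suslina, 2003). The asymptotic independence of the test and the event $\theta\in I$ is proved by the hypercontractive method used for noise sensitivity (Benjamini, Kalai and Schramm, 1999; Chatterjee, 2014).

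Our results are limits on the scale $\sqrt{\log k}$, and convergence may be slow. They give no guarantee for a handful of treatments. We have not treated unequal replication. When $\Lambda\to1$, we have found the exact limit of $M^*$ only in the case stated in Corollary 1.

## Appendix A: Proof of Theorem 1

Let $\bar\beta=\sum_iw_i^2\beta_i$ and define
$$Z_i=\frac{\sqrt n\,(\bar Y_i-E\bar Y_i)}{\sigma},\quad \xi_i=\frac{\sqrt{S_i}\,(\hat\beta_i-\beta_i)}{\sigma},\quad \gamma_i=\frac{\sqrt{S_i}\,(\beta_i-\bar\beta)}{\sigma},\quad\delta_i=\lambda_i\gamma_i .$$
Also let $\zeta=\sum_iw_i\xi_i$, $W=\hat\Sigma/\sigma$ and $W^*=\Sigma^*/\sigma$. The $Z_i$ and $\xi_i$ are independent $N(0,1)$ and are independent of $W$. Since $m\ge k$, we have $W=1+O_P(k^{-1/2})$. Direct substitution gives
$$\frac{\sqrt n(\hat\mu_i-\mu_i)}{\sigma}=Z_i+\lambda_i\xi_i,\qquad\frac{\sqrt n(\mu^*_i-\mu_i)}{\sigma}=Z_i-\delta_i+\lambda_iw_i\zeta,\qquad WT_i=\gamma_i+\xi_i-w_i\zeta.\tag{3}$$

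The variables $sFW^2$ and $(m+s)W^{*2}$ are noncentral chi squared, with $s$ and $m+s$ degrees of freedom and noncentrality $\|\gamma\|^2$. So $F$ is stochastically increasing in $\|\gamma\|$, and $F=1+k^{-1/4}+O_P(k^{-1/2})$ when $\|\gamma\|^2=k^{3/4}$. Hence
$$\sup_{\|\gamma\|^2>k^{3/4}}P(F\le1+k^{-1/3})\to0.\tag{4}$$

Write $\bar\Phi=1-\Phi$ and $R(y)=\max_iy_i-\min_iy_i$. Let $A$ be the event that the test accepts $H_0$, and let CP be the simultaneous coverage probability. Error terms are uniform over the tests and parameter values under consideration. We use four known results.

**(F1)** $\max_{i\le k}Z_i=L+o_P(1)$ (Leadbetter, Lindgren and Rootzén, 1983, Theorem 1.5.3).

**(F2)** Suppose that $X_1,\dots,X_p$ are jointly normal, with arbitrary means and variances at least 1. Then $P(x<\max_iX_i\le x+\epsilon)\le\epsilon(\sqrt{2\log p}+2)$ for all $x$ and all $\epsilon>0$ (Nazarov's inequality; see Chernozhukov, Chetverikov and Kato, 2017). For $p\le k^2$ this bound is at most $4\epsilon L$.

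**(F3)** Let $G$ and $G'$ be independent standard normal vectors and let $G^t=tG+\sqrt{1-t^2}\,G'$. For Lipschitz $f$, Borel $B$ and $\rho,t\in[0,1]$,
$$\mathrm{Cov}\big(f(G),f(G^\rho)\big)=\int_0^\rho\sum_iE\big[\partial_if(G)\,\partial_if(G^t)\big]dt,\qquad P(G\in B,\,G^t\in B)\le P(G\in B)^{2/(1+t)}.$$
These are the Gaussian covariance identity and Nelson's hypercontractive inequality (see Chatterjee, 2014).

**(F4)** The standard normal measure of a convex set symmetric about the origin is not increased by translation (Anderson, 1955).

The argument has six parts.

**Part 1: the event $\theta\in J$**

Let $q=\sqrt2\,c_J$ and $\pi(\delta)=P(R(Z-\delta)\le q)$. The union bound shows that $c_I$ and $c_J$ are $O(L)$. By (3), $\theta\in J$ if and only if
$$\big|(Z_i-\delta_i)-(Z_j-\delta_j)+(\lambda_iw_i-\lambda_jw_j)\zeta\big|\le qW^*\sqrt{v^*_{ij}/2}\quad\text{for all }i\ne j.$$

Suppose that $\|\gamma\|^2\le k^{3/4}$, so that $W^*=1+O_P(k^{-1/4})$. By (1), $\max_i|\lambda_iw_i|=o(1/L)$. Thus, uniformly in $i$ and $j$, the term in $\zeta$ is $o_P(1/L)$ and the right side is $q+o_P(1/L)$. By (F2), the events $\{\theta\in J\}$ and $\{R(Z-\delta)\le q\}$ differ by an event of probability $o(1)$.

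Taking $\gamma=0$ gives $\pi(0)\to1-\alpha$. It follows from (F1) that $q=2L+o(1)$. By (F4), $\pi(\delta)\le\pi(0)$.

**Part 2: the event $\theta\in I$**

We prove that
$$E\big|P(\theta\in I\mid\xi,W)-(1-\alpha)\big|\to0.\tag{5}$$
Let $u_i=\sqrt{1+\lambda_i^2}$ and $G_i=(Z_i+\lambda_i\xi_i)/u_i$. The $G_i$ are independent $N(0,1)$, and $\{\theta\in I\}=\{K\le c_IW\}$, where
$$K=\max_{i\ne j}\frac{u_iG_i-u_jG_j}{\sqrt{u_i^2+u_j^2}}.$$
By (F2), this event differs from $\{K\le c_I\}$ by an event of probability $o(1)$.

We first bound $c_I$ from below. For large $k$, $1\le u_i\le L$. So the indices can be split into $O(\log L)$ classes, within each of which the $u_i$ differ by a factor of at most 1.01. Some class has $k^{1-o(1)}$ members. Applying (F1) to the largest and smallest $G_i$ in that class gives $K\ge(1-o_P(1))\sqrt2\,L/1.01$. Hence $c_I\ge1.3L$ for large $k$.

Fix $\eta>0$. Let $f(G)$ equal 1 when $K\le c_I$, equal 0 when $K\ge c_I+\eta/L$, and be linear in $K$ in between. By (F2),
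$$E\big|f(G)-\mathbf 1(K\le c_I)\big|\le4\eta.$$
Let $B_i$ be the event that $K>c_I$ and $i$ belongs to the maximizing pair, which is almost surely unique. Then, for large $k$,
$$|\partial_if|\le(L/\eta)\mathbf 1_{B_i}\ \text{ a.e.},\qquad\sum_iP(B_i)\le2,\qquad P(B_i)\le2k\,\bar\Phi(1.3L)\le k^{-1/2}.$$

Let $\rho=\lambda_{(1)}^2/(1+\lambda_{(1)}^2)$, and expand $f$ in orthonormal Hermite polynomials. Conditioning on $\xi$ maps the polynomial in $G$ with multi-index $(a_i)$ to $\prod_i(\lambda_i/u_i)^{a_i}$ times the same polynomial in $\xi$. Since $(\lambda_i/u_i)^2\le\rho$, it follows that $\mathrm{Var}\,E(f\mid\xi)\le\mathrm{Cov}(f(G),f(G^\rho))$. By (F3) and the inequality $2/(1+t)\ge1+(1-t)/2$,
$$\mathrm{Var}\,E(f\mid\xi)\le\frac{L^2}{\eta^2}\int_0^\rho\sum_iP(B_i)^{2/(1+t)}dt\le\frac{2L^2}{\eta^2}\int_0^\rho k^{-(1-t)/4}dt\le\frac{16}{\eta^2}\,k^{-(1-\rho)/4}.$$
This tends to zero, because $(1-\rho)\log k\to\infty$ by (1). The left side of (5) is therefore at most $8\eta+o(1)$, which proves (5).

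Call a test a *slope test* if it depends only on $(\hat\beta,\hat\Sigma)$ and independent randomization. For such a test, (5) gives $P(\theta\in I,A^c)=(1-\alpha)P(A^c)+o(1)$. Also, $A$ is independent of $Z$. Combining these facts with Part 1, we find that for slope tests
$$\mathrm{CP}=1-\alpha-P(A)\{\pi(0)-\pi(\delta)\}+o(1)\qquad\text{when }\|\gamma\|^2\le k^{3/4}.\tag{6}$$

**Part 3: two estimates of $\pi(\delta)$**

Fix $\epsilon\in(0,0.05]$ and define
$$\Psi(\delta)=\sum_{i:\,|\delta_i|>0.05L}\bar\Phi\big((1-\epsilon)L-|\delta_i|\big).$$
The first estimate is
$$\pi(0)-\pi(\delta)\le2\Psi(\delta)+o(1)\qquad\text{when }\|\gamma\|^2\le k^{3/4}.\tag{7}$$
To prove it, note that $\|\delta\|^2\le k^{0.8}$ for large $k$. So the set $D=\{i:|\delta_i|>L^{-2}\}$ has at most $k^{0.8}L^4$ members. By the union bound and (F1), with probability $1-o(1)$,
$$\max_{i\in D}|Z_i|\le0.9L,\qquad\max_iZ_i>(1-\epsilon)L,\qquad\min_iZ_i<-(1-\epsilon)L.$$
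The first inequality gives $|Z_i-\delta_i|\le(1-\epsilon)L$ for those $i\in D$ with $|\delta_i|\le0.05L$. The same bound holds for all other $i\in D$, except with probability at most $2\Psi(\delta)$. When all these inequalities hold, $R(Z-\delta)\le R(Z)+2L^{-2}$. Now (7) follows from (F2).

The second estimate concerns a single shifted coordinate. Let $e_i$ be the $i$th unit vector, and let $U$ and $V$ be the maximum and minimum of the $Z_j$ with $j\ne i$. Then
$$\{R(Z-de_i)\le q\}=\{U-V\le q\}\cap\{U-q\le Z_i-d\le V+q\}.$$
The first event on the right has probability $\pi(0)+O(1/k)$ and is independent of $Z_i$. Also, $U-q=-L+o_P(1)$ and $V+q=L+o_P(1)$. Hence, uniformly in $d$,
$$\pi(de_i)=(1-\alpha)\Phi(L-|d|)+o(1).$$

For $a>0$, let $P_i$ refer to the parameter value with $\sigma=1$, $\beta_i=a/\sqrt{S_i}$ and all other slopes zero. Let $P_0$ refer to $\sigma=1$ and all slopes zero. Under $P_i$ we have $\gamma=a(e_i-w_iw)$, so $\|\gamma\|^2=a^2(1-w_i^2)$.

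Suppose that $a^2\le k^{3/4}$ and $a\lambda_{(1)}=O(L^2)$. By (1), every coordinate of $\delta-a\lambda_ie_i$ is then $o(1/L)$, uniformly. So (F2) and (6) show that, for a slope test under $P_i$,
$$\mathrm{CP}=(1-\alpha)\big\{1-P_i(A)\,\Phi(a|\lambda_i|-L)\big\}+o(1).\tag{8}$$

**Part 4: level and coverage for the test (2)**

Assume the conditions of (a). Under $H_0$, $WT_i\sim N(0,1-w_i^2)$. Also, $W\ge1-k^{-1/3}$ with probability tending to one. So the probability that some $|T_i|$ exceeds $h_i$ is at most
$$\sum_i2\bar\Phi\big((1-k^{-1/3})h_i\big)+o(1).$$
The terms with $h_i=L$ sum to $O(1/L)$. Any other term, corresponding to $\lambda_{(j)}$ say, is at most
$$\exp\big\{-(1-k^{-1/3})^2c^2\log k/\lambda_{(j)}^2\big\}.$$
This tends to zero by (1). Since $\limsup\Lambda<c$, it is also at most $j^{-p}$, for some fixed $p>1$ and all large $k$. By dominated convergence the sum tends to zero. This proves the statement about the level.

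We turn to coverage. Since $|\mathrm{CP}-(1-\alpha)|\le P(A)$, (4) allows us to assume that $\|\gamma\|^2\le k^{3/4}$. By (6), it suffices to show that the nonnegative quantity $P(A)\{\pi(0)-\pi(\delta)\}$ is $o(1)$.

With probability tending to one, $L|W-1|+|\zeta|\max_iw_i\le1$. On that event, acceptance implies $|\gamma_i+\xi_i|\le h_i+1$ for every $i$, by (3). Thus
$$P(A)\le\prod_i(1-p_i)+o(1),\qquad\text{where }p_i=\bar\Phi(h_i+1-|\gamma_i|).\tag{9}$$
Put $d_i=|\delta_i|/L$ and $\epsilon=(1-c)/40$. Since $|\lambda_i|h_i\le cL$,
$$h_i-|\gamma_i|\le h_i(1-d_i/c).\tag{10}$$
By (1), $\min_ih_i\to\infty$. So if some $d_i$ exceeds $c+\epsilon$, then (9) and (10) give $P(A)=o(1)$.

It remains to consider the case in which every $d_i\le c+\epsilon$. For each $i$ with $d_i>0.05$,
$$(1-\epsilon-d_i)-(1-d_i/c)_+\ \ge\ \min\{0.05(1/c-1)-\epsilon,\ 1-c-2\epsilon\}\ \ge\ \epsilon .$$
Let $y_i=L(1-d_i/c)_++1$. Then $(1-\epsilon)L-|\delta_i|\ge y_i+\epsilon L-1$. Also, $\bar\Phi(y_i)\le p_i$ by (10), because $h_i\le L$. Since $\bar\Phi(y+x)\le e^{-x^2/2}\bar\Phi(y)$ for $x,y\ge0$, we obtain, for large $k$,
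$$\Psi(\delta)\le e^{-(\epsilon L-1)^2/2}\sum_ip_i.$$
Therefore, by (7) and (9),
$$P(A)\{\pi(0)-\pi(\delta)\}\le2e^{-(\epsilon L-1)^2/2}\Big(\sum_ip_i\Big)\exp\Big(-\sum_ip_i\Big)+o(1)=o(1),$$
because $xe^{-x}\le1$. This proves the uniform convergence of CP. Taking $\ell=1+k^{-1/3}$ gives $\liminf M^*\ge1-\alpha$.

**Part 5: reduction of an arbitrary test to a slope test**

Take any test of level at most $\tilde\alpha$, and let $M$ be its minimum coverage probability. Set $\sigma=1$ and fix $\beta$. The data consist of $\sqrt n\,\bar Y=\nu+Z$, $\hat\beta$, $\hat\Sigma$ and the direction of the residual vector. This direction is independent of the rest and has a known distribution, so it counts as randomization. The vector $\nu$ ranges over $\mathbb R^k$ as $\mu$ does. By (3), the events $\theta\in I$ and $\theta\in J$ do not involve $\nu$.

Now draw $\nu$ independently, with independent $N(0,k^2)$ components. The total variation distance between the laws of $(\nu+Z,Z)$ and $(\nu,Z)$ is at most $E\|Z\|/k\le k^{-1/2}$. Define a slope test by running the given test with an independent copy of $\nu$ in place of $\sqrt n\,\bar Y$. Its acceptance and coverage probabilities are within $k^{-1/2}$ of the averages over $\nu$ of those of the given test. It therefore satisfies
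$$P_0(A)\ge1-\tilde\alpha-o(1),\qquad \mathrm{CP}\ge M-o(1)\ \text{ for }\sigma=1\text{ and every }\beta.\tag{11}$$
Taking $\beta=0$ and using (6) gives $\limsup M^*\le1-\alpha$. This completes the proof of (a).

**Part 6: the bounds (b) and (c)**

Suppose that $\Lambda\ge1$, and label the treatments so that $|\lambda_i|=\lambda_{(i)}$. Let $N$ attain the maximum in the definition of $\Lambda$, and let $L_N=\sqrt{2\log N}$. Then $\lambda_{(N)}L_N=\Lambda L$, so $N\to\infty$ by (1).

Fix $t\in(0,1]$. Put $a=tL_N$ and $X_i=\sqrt{S_i}\,\hat\beta_i$. On the observations used by a slope test, the likelihood ratio of $P_i$ to $P_0$ is $e^{aX_i-a^2/2}$. Define
$$Q=\frac1N\sum_{i=1}^Ne^{aX_i-a^2/2}\,\mathbf 1(X_i\le L_N).$$
Then $E_0Q=\Phi(L_N-a)$. The density of $X_1$ under $P_1$ is bounded by $1/\sqrt{2\pi}$, so
$$\mathrm{Var}_0\,Q\le\frac1NE_1\big[e^{aX_1-a^2/2}\mathbf 1(X_1\le L_N)\big]\le\frac{e^{-(L_N-a)^2/2}}{a\sqrt{2\pi}}\to0.$$
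For the slope test in (11), it follows that
$$\max_{1\le i\le N}P_i(A)\ge E_0(Q\mathbf 1_A)\ge(1-\tilde\alpha)\,\Phi\big((1-t)L_N\big)-o(1).$$

The conditions for (8) hold, since $a\le L$. Also, $a|\lambda_i|\ge t\Lambda L$ for $i\le N$. Hence (8) and (11) give
$$M^*\le(1-\alpha)\Big\{1-(1-\tilde\alpha)\,\Phi\big((1-t)L_N\big)\,\Phi\big((t\Lambda-1)L\big)\Big\}+o(1).$$
The choice $t=1$ proves (b). For (c), choose $t<1$ with $\liminf t\Lambda>1$. The right side then tends to $(1-\alpha)\tilde\alpha$, and the coin toss gives the reverse inequality. $\square$

## Appendix B: Proofs of the remaining results

**Proof of Corollary 1.** By Theorem 1, it remains only to attain the bound (b) when $|\lambda|=1$ and $\tilde\alpha\ge\alpha$. Accept $H_0$ when $F\le1+k^{-1/3}$, $R(T)\le q$ and an independent event of probability $(1-\tilde\alpha)/(1-\alpha)$ occurs.

The $w_i$ are equal, so $R(T)=R(\gamma+\xi)/W$. Also, $\delta=\pm\gamma$ and $\pi$ is even. By (F2), $P(R(T)\le q)=\pi(\delta)+o(1)$. The level therefore tends to $\tilde\alpha$, and
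$$P(A)\{\pi(0)-\pi(\delta)\}\le\frac{1-\tilde\alpha}{1-\alpha}\,\pi(\delta)\{1-\alpha-\pi(\delta)\}+o(1)\le\frac{(1-\tilde\alpha)(1-\alpha)}4+o(1).$$
By (4) and (6), the minimum coverage probability is at least $(1-\alpha)(3+\tilde\alpha)/4-o(1)$. Accepting outright with a suitable probability $o(1)$ makes the level at most $\tilde\alpha$, and changes CP by $o(1)$. $\square$

**Proof of Theorem 2.** Note that $\Delta^2\sim2s(1+s/m)$. When $\|\gamma\|^2=O(\sqrt k)$, the central limit theorem shows that $\{s(F-1)-\|\gamma\|^2\}/\Delta$ is asymptotically $N(0,1)$. As $F$ is stochastically increasing in $\|\gamma\|$,
$$P(A)=\Phi\big(z-\|\gamma\|^2/\Delta\big)+o(1)\quad\text{uniformly in }\gamma.\tag{12}$$
By passing to subsequences, we may suppose that $\kappa\to\kappa_0\in[0,\infty]$. Fix $\epsilon\in(0,0.05]$. For the lower bound on $M_F$ there are three cases.

- If $\|\gamma\|^2>k^{3/4}$, then $P(A)=o(1)$, so $\mathrm{CP}=1-\alpha+o(1)$.
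- If $\|\gamma\|^2\le k^{3/4}$ and $\lambda_{(1)}\|\gamma\|\le(1-2\epsilon)L$, then $\Psi(\delta)$ has at most 400 terms, each at most $\bar\Phi(\epsilon L)$. So $\mathrm{CP}=1-\alpha+o(1)$, by (6) and (7).
- Otherwise $\|\gamma\|^2/\Delta>(1-2\epsilon)^2\kappa$. So $\mathrm{CP}\ge(1-\alpha)\Phi((1-2\epsilon)^2\kappa-z)-o(1)$, by (6) and (12).

For the upper bound when $\kappa_0=\infty$, take $\gamma=0$ in (6). When $\kappa_0<\infty$, choose $i$ with $|\lambda_i|=\lambda_{(1)}$ and let $a=(1+\epsilon)L/\lambda_{(1)}$. Then $a^2=O(\sqrt k)$. By (8) and (12), under $P_i$,
$$\mathrm{CP}\to(1-\alpha)\,\Phi\big((1+\epsilon)^2\kappa_0-z\big).$$
Letting $\epsilon\to0$ completes the proof. $\square$

**Proof of Theorem 3.** The coin toss gives the lower bound. The reduction in Part 5 applies unchanged to individual intervals, so consider a slope test with $P_0(A^c)\le\tilde\alpha+o(1)$. Let $N=\lfloor k/2\rfloor$ and $a=\frac12\sqrt{\log k}$. For $i\le N$, we examine the interval for $\theta_{i,N+i}$ under $P_i$.

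In units of $\sigma/\sqrt n$, the parallel lines estimator has error $Z_i-Z_{N+i}-\lambda a$, and its interval has half-width $O_P(1)$. That interval therefore covers with probability $o(1)$. For the full model interval, define
$$g(y,y')=P\Big(|Z_1-Z_2+\lambda(y-y')|\le\Phi^{-1}(1-\alpha/2)\sqrt{2+2\lambda^2}\Big).$$
Since $m\to\infty$, the average over $i\le N$ of the naive coverage probabilities is $E_0(Q'\mathbf 1_{A^c})+o(1)$, where
$$Q'=\frac1N\sum_{i=1}^Ne^{aX_i-a^2/2}\,g(X_i-a,X_{N+i})$$
and $X_i$ is as in Part 6. Under $P_0$ the summands are independent, $E_0Q'=1-\alpha$ and $\mathrm{Var}_0\,Q'\le e^{a^2}/N\to0$. So the average, and hence the smallest, of these coverage probabilities is at most $(1-\alpha)\tilde\alpha+o(1)$. $\square$

**Proof of Corollary 2.** We show that the design quantities converge in probability. Theorems 1 and 2 then apply along almost surely convergent subsequences.

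The $\lambda_i^2$ are independent, and each is a ratio $\chi_1^2/\chi^2_{n-1}$ of independent variables. Chi squared tail bounds give $\max_iw_i^2=O_P(1/k)$ when $\liminf n/\log k>0$. So the second condition in (1) holds in probability.

Suppose that $n/\log k\to\omega\in(0,\infty)$. The variable $\lambda_i^2/(1+\lambda_i^2)$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distribution. Hence $P(\lambda_i^2>y)=(1+y)^{-n/2}e^{O(\log n)}$ for fixed $y>0$. The number $N(y)$ of $i$ with $\lambda_i^2>y$ is therefore binomial with mean $k^{\psi(y)+o(1)}$, where
$$\psi(y)=1-\tfrac\omega2\log(1+y).$$
By Chebyshev's inequality, $N(y)=k^{\psi(y)+o_P(1)}$ when $\psi(y)>0$. By Markov's inequality, $P(N(y)=0)\to1$ when $\psi(y)<0$. Thus $\lambda_{(1)}^2$ converges in probability to the positive zero of $\psi$, which gives the first condition in (1).

The functions $\log\max(N(y),1)/\log k$ are monotone in $y$ and have the continuous limit $\psi(y)_+$. They therefore converge uniformly, in probability, and
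$$\Lambda^2=\sup_{y>0}\frac{y\log\max(N(y),1)}{\log k}\to\max_{y>0}\,y\,\psi(y).$$
This maximum is less than 1 if $\omega>\omega_0$ and greater than 1 if $\omega<\omega_0$. Theorem 1 now gives (a).

For (b), we may suppose that $n/\log k$ converges in $(0,\infty]$. If the limit is finite, then $\kappa=o_P(1)$ and $n/\sqrt{2k}\to0$. If it is infinite, the $\chi^2_{n-1}$ denominators are $n(1+o_P(1))$, uniformly in $i$. By (F1), $\lambda_{(1)}^2=(1+o_P(1))L^2/n$. So (1) holds in probability and $\kappa=(1+o_P(1))\,n/\sqrt{2k}$. In both cases Theorem 2 gives (b). $\square$

## References

Abeysekera, W., Kabaila, P., Yilmaz, O.: The coverage probability of confidence intervals in one-way analysis of covariance after two F tests. arXiv:1201.3702 (2012)

Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society 6, 170–176 (1955)

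Baraud, Y.: Confidence balls in Gaussian regression. Annals of Statistics 32, 528–551 (2004)

Benjamini, I., Kalai, G., Schramm, O.: Noise sensitivity of Boolean functions and applications to percolation. Publications Mathématiques de l'IHÉS 90, 5–43 (1999)

Chatterjee, S.: Superconcentration and Related Topics. Springer, Cham (2014)

Chernozhukov, V., Chetverikov, D., Kato, K.: Detailed proof of Nazarov's inequality. arXiv:1711.10696 (2017)

Fan, J., Liao, Y., Yao, J.: Power enhancement in high-dimensional cross-sectional tests. Econometrica 83, 1497–1541 (2015)

Genovese, C., Wasserman, L.: Adaptive confidence bands. Annals of Statistics 36, 875–905 (2008)

Hothorn, T., Bretz, F., Westfall, P.: Simultaneous inference in general parametric models. Biometrical Journal 50, 346–363 (2008)

Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York (2003)

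Kabaila, P.: The effect of model selection on confidence regions and prediction regions. Econometric Theory 11, 537–549 (1995)

Kabaila, P., Farchione, D.: The coverage probability of confidence intervals in regression after a preliminary F test. arXiv:1003.2439 (2010)

Kabaila, P., Kuveke, R.E.H.: The large sample coverage probability of confidence intervals in general regression models after a preliminary hypothesis test. arXiv:1709.08293 (2017)

Kabaila, P., Leeb, H.: On the large-sample minimal coverage probability of confidence intervals after model selection. Journal of the American Statistical Association 101, 619–629 (2006)

Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. Springer, New York (1983)

Leeb, H., Pötscher, B.M.: Model selection and inference: facts and fiction. Econometric Theory 21, 21–59 (2005)
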